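# A Note on the Optimal Rate for Efficiency Scores when Inputs and Outputs are not Separable

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the minimax rate for estimating the input efficiency of a given unit in a convex technology with $p$ inputs and $q$ outputs. Near the relevant frontier point, the sampling density is bounded below and both Farrell scores are Lipschitz. The input score has Hölder smoothness $\gamma\ge1$ in the outputs and $\nu\ge1$ in the inputs, and the output score has smoothness $\mu\ge\gamma$ in the outputs. The rate is $n^{-\kappa_0}$, where $1/\kappa_0=1+(p-1)/\nu+(q-1)/\mu+1/\gamma$. If $p,q\ge2$ and a local condition of input-output non-separability holds, the optimal exponent becomes $\max(\kappa_0,\kappa_1)$, where $1/\kappa_1=1+p/\nu+q/\mu$ does not involve $\gamma$. A frontier with two inputs and two outputs can therefore be easier to estimate than a frontier with one of each. One estimator attains both rates, and the transition between them, with no logarithmic loss.

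## 1 Introduction

Since Farrell (1957), the efficiency of a firm has been measured by its radial distance to a frontier, which is usually estimated by Data Envelopment Analysis (DEA). Kneip, Park and Simar (1996) gave the first rates of convergence for these distances with several inputs and outputs. They used two smoothness indices for the input score, $\gamma$ for the outputs and $\nu$ for the inputs, and noted that mirrored assumptions serve for the output score. Their bound deteriorates abruptly when a second input is introduced.

For twice differentiable frontiers, Kneip, Park and Simar (1998) reached the rate $n^{-2/(p+q+1)}$, and Kneip, Simar and Wilson (2008) derived the corresponding limit law. The same exponent is minimax for estimating the convex production set in measure (Korostelev, Simar and Tsybakov, 1995). For boundaries with smoothness $a$ in all directions, the benchmark is $n^{-a/(a+p+q-1)}$; see Korostelev and Tsybakov (1993) and, in the plane, Härdle, Park and Tsybakov (1995) and Jirak, Meister and Reiss (2014). In these results, each additional variable slows the convergence.

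We ask how far the bounds of Kneip *et al.* (1996) can be improved, by any estimator. Under their two smoothness conditions, the answer is the anisotropic rate that one would expect. The answer changes when their condition on input isoquants is imposed *together with* its mirror image for output isoquants.

Consider a firm that moves along the frontier by changing its input mix, then its output mix, and then undoing the two changes in the same order. If the technology is separable, the firm returns to its starting point. Otherwise it generally returns at a different scale. Smooth isoquants then carry information from one scale of operation to another. We determine the exact value of this information. With two inputs, two outputs and sufficiently smooth isoquants, the optimal exponent at a non-separable point is arbitrarily close to $1$, even for $\gamma=1$. With one input and $\gamma=1$, it cannot exceed $1/2$.

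The geometric idea comes from analysis. Hörmander (1967) showed that regularity along two vector fields yields regularity along their commutator. The neighbourhoods used below are modelled on the balls of Nagel, Stein and Wainger (1985), which Montanari and Morbidelli (2012) extend to nonsmooth fields. Journé (1988) treats regularity along two transverse foliations with smooth leaves. We do not use these theorems. Here the two foliations are determined by the unknown frontier, which is only assumed Lipschitz when $\gamma=1$, and we prove the required estimates directly. To our knowledge, this effect of non-separability on frontier estimation has not been noticed before.

Section 2 sets the notation and defines a measure of non-separability. Section 3 lists the assumptions. The upper and lower bounds are stated and proved in Section 4, and Section 5 discusses their scope.

## 2 Frontier Analysis and Separability

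### 2.1 The Frontier Model

A technology is a closed convex set $\Psi\subset\mathbb R_+^{p+q}$ of pairs $(x,y)$, with free disposal of inputs and outputs. Its input and output scores are

$$\theta(x,y)=\inf\{a>0:(ax,y)\in\Psi\},\qquad \lambda(x,y)=\sup\{a>0:(x,ay)\in\Psi\}.$$

The isoquants are $\partial X(y)=\{x:\theta(x,y)=1\}$ and $\partial Y(x)=\{y:\lambda(x,y)=1\}$.

We describe inputs and outputs by their mixes $u,v$ and their sizes $s,t$:

$$s=\sum_i x_i,\quad u=(x_1,\dots,x_{p-1})/s,\qquad t=\sum_j y_j,\quad v=(y_1,\dots,y_{q-1})/t.$$

We write $x=(u,s)$ and $y=(v,t)$, but convexity always refers to the original coordinates. The variable $u$ is absent if $p=1$, and $v$ is absent if $q=1$.

The target is $\theta_0=\theta(x_0,y_0)$, for a fixed unit $x_0=(u_0,s_0)$, $y_0=(v_0,t_0)$ whose inputs and outputs are all positive. Its efficient input is $x^\partial=\theta_0x_0$.

### 2.2 The Separability Defect

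A technology is input-output separable if its frontier has an equation $S(x)=T(y)$. In that case, any $x\in\partial X(y_0)$ and any $y\in\partial Y(x^\partial)$ form an efficient pair. We measure the failure of this property by

$$m(\varepsilon)=\sup\big\{|\theta(x,y)-1|:\ x\in\partial X(y_0),\ y\in\partial Y(x^\partial),\ |u-u_0|\le\varepsilon^{1/\nu},\ |v-v_0|\le\varepsilon^{1/\mu}\big\}.\tag{2.1}$$

Here $(x,y)$ is restricted to the window $W$ of Section 3, where $\nu$ and $\mu$ are also introduced.

To see the usual size of $m$, suppose that the frontier is $F(x,y)=0$, with $F$ twice continuously differentiable and with nonzero radial derivatives in $x$ and in $y$. Parametrize the two isoquants by $x(u)$ and $y(v)$. The function $F(x(u),y(v))$ vanishes when $u=u_0$ or $v=v_0$. It therefore equals

$$(u-u_0)^\top\big(\Lambda+o(1)\big)(v-v_0),$$

where $\Lambda$ is the mixed Hessian $F_{xy}$ restricted to the tangent spaces of the isoquants. Thus $m(\varepsilon)$ has exact order $\varepsilon^{1/\nu+1/\mu}$ whenever $\Lambda\ne0$. This is the case in which the marginal rates of substitution between inputs change to first order along $\partial Y(x^\partial)$, so that the separability condition of Leontief (1947) fails.

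## 3 The Statistical Model

Fix a point $\bar x$ on the ray through $x_0$. Let $W=W_x\times W_y$, where $W_x$ and $W_y$ are closed balls of radius $2\rho$ around $\bar x$ and $y_0$, contained in the open orthants. Fix also $M\ge1$ and exponents

$$\nu\ge1,\qquad \mu\ge\gamma\ge1.$$

For $a=j+b$, with $j$ an integer and $0<b\le1$, the $C^a$ norm bounds the derivatives up to order $j$ and the $b$-Hölder constants of those of order $j$. In particular, $C^1$ means Lipschitz.

**Assumption A1.** *The $n$ observations are i.i.d., with a Lebesgue density that vanishes outside $\Psi$ and is at least $1/M$ on $\Psi\cap W$.*

**Assumption A2.** *On $W$, both $\theta$ and $\lambda$ take values in $[1/M,M]$ and are $M$-Lipschitz. Moreover, $|x^\partial-\bar x|\le\rho$.*

By convexity, the Lipschitz property follows from two-sided bounds on a slightly larger window. For this reason we do not consider exponents below one. A2 excludes frontier points at which all outputs could be increased at no cost.

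**Assumption A3.** *For $(x,y)\in W$, $\ \|\theta(x,\cdot)\|_{C^\gamma(W_y)}\le M$ and $\|\theta(\cdot,y)\|_{C^\nu(W_x)}\le M$.*

These are local versions of the two smoothness conditions of Kneip *et al.* (1996). The second says that input isoquants are $C^\nu$. Its mirror image says that output isoquants are $C^\mu$:

**Assumption A4.** *For $x\in W_x$, $\ \|\lambda(x,\cdot)\|_{C^\mu(W_y)}\le M$.*

By the implicit function theorem, A2 and A3 already give such a bound near $(x^\partial,y_0)$ with $\mu=\gamma$. Nothing is therefore lost by taking $\mu\ge\gamma$.

**Assumption A5.** *For $0<\varepsilon\le1/M$, $\ m(\varepsilon)\ge\beta\,\varepsilon^{1/\nu+1/\mu}$.*

A5 concerns a single frontier point and is void for $\beta=0$. If $p=1$ or $q=1$, then $m\equiv0$ and we take $\beta=0$. Let $\mathcal P_\beta$ be the class of technologies and sampling laws satisfying A1 to A5.

## 4 The Convergence Theorems

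The constants $c,C$ depend only on $p,q,x_0,y_0,W,M,\gamma,\nu,\mu$. The symbol $\asymp$ denotes two-sided bounds with such constants. Put

$$V(\varepsilon)=\varepsilon^{1+\frac{p-1}{\nu}+\frac{q-1}{\mu}}\big(\varepsilon^{1/\gamma}+m(\varepsilon)\big).$$

**Theorem 1.** *There are a constant $\varepsilon_1>0$ and an estimator $\tilde\theta_n$, which does not use $m$ or $\beta$, such that under A1 to A4*

$$P\big(|\tilde\theta_n-\theta_0|>C\varepsilon\big)\le C\exp\{-cnV(\varepsilon)\}\qquad\text{for all } n \text{ and } 0<\varepsilon\le\varepsilon_1.\tag{4.1}$$

The next theorem shows that the resulting rates are optimal. Define

$$\frac1{\kappa_0}=1+\frac{p-1}{\nu}+\frac{q-1}{\mu}+\frac1\gamma,\qquad \frac1{\kappa_1}=1+\frac p\nu+\frac q\mu,\qquad r_n(\beta)=\min\{n^{-\kappa_0},(\beta n)^{-\kappa_1}\},$$

with $r_n(0)=n^{-\kappa_0}$.

**Theorem 2.** *Let $M$ be sufficiently large. There are $\beta_0>0$ and $n_0$ such that, for all $n\ge n_0$ and $0\le\beta\le\beta_0$ (with $\beta=0$ if $p=1$ or $q=1$):*

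*(1) the estimator of Theorem 1 satisfies $\ \sup_{\mathcal P_\beta}E|\tilde\theta_n-\theta_0|\le C\,r_n(\beta)$;*

*(2) every estimator $\hat\theta_n$ satisfies $\ \sup_{\mathcal P_\beta}P\big(|\hat\theta_n-\theta_0|\ge c\,r_n(\beta)\big)\ge1/4$.*

The constants do not depend on $\beta$, which may vary with $n$. For fixed $\beta>0$, non-separability improves the rate exactly when $1/\nu+1/\mu<1/\gamma$.

**Corollary.** *Under A1 to A3 alone, with $M$ sufficiently large, the minimax rate is $n^{-1/(1+(p-1)/\nu+q/\gamma)}$.*

For $\gamma,\nu\ge1$, the exponent of Kneip *et al.* (1996) is $\min(\gamma,2)/(q+\min(\gamma,2))$ if $p=1$, and $1/(p+q)$ if $p>1$. It is thus optimal under A1 to A3 exactly when $p=1$ and $\gamma\le2$, or when $\gamma=\nu=1$.

The table compares the exponents for $\gamma=2$ and $\nu=\mu=16$.

| $(p,q)$ | 1996 bound | $2/(p+q+1)$ | Minimax, $\beta=0$ | Minimax, fixed $\beta>0$ |
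|---|---|---|---|---|
| $(1,1)$ | $2/3$ | $2/3$ | $2/3$ | – |
| $(1,2)$ | $1/2$ | $1/2$ | $16/25$ | – |
| $(2,2)$ | $1/4$ | $2/5$ | $8/13$ | $4/5$ |

### 4.1 Balls on the Frontier

In Sections 4.1 to 4.3, all technologies satisfy A2 to A4. Put

$$f(u,y)=s\,\theta(x,y),\qquad g(v,x)=t\,\lambda(x,y).$$

These do not depend on $s$ and $t$ respectively, and they are Lipschitz. The functions $f(\cdot,y)$, $g(\cdot,x)$ and $f(u,v,\cdot)$ have bounded $C^\nu$, $C^\mu$ and $C^\gamma$ norms respectively. Define the gaps

$$e(x,y)=s-f(u,y),\qquad e^*(x,y)=g(v,x)-t.$$

Each is nonnegative exactly on $\Psi$.

Let $W'$ be defined like $W$, with radius $3\rho/2$. On $W'$ the two gaps have the same sign, and for a constant $L\ge1$,

$$L^{-1}|e|\le|e^*|\le L|e|.\tag{4.2}$$

Indeed, $\theta=1$ implies $\lambda=1$ in the interior of $W$. Otherwise $\lambda>1$, and continuity would give $(ax,y)\in\Psi$ for some $a<1$. If $|e(x,y)|$ is below a small constant, then $(\theta(x,y)x,y)$ is interior to $W$, and the Lipschitz bound on $\lambda$ gives $|e^*|\le C|e|$. For larger $|e|$, this follows from the boundedness of $e^*$. The reverse inequality is symmetric.

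Applying (4.2) at $x=(u,f(u,v,t'))$, $y=(v,t)$ gives

$$L^{-1}(t'-t)\le f(u,v,t')-f(u,v,t)\le L(t'-t),\qquad t'\ge t.\tag{4.3}$$

We use two elementary inequalities. Let $\phi$ have bounded $C^a$ norm, $a\ge1$, and let $U_r$ denote concentric Euclidean balls of radius $r$ in its domain. Then

$$|\phi(w)-\phi(w')|\le C\,\frac{|w-w'|}{r}\Big(\sup_{U_r}|\phi|+r^a\Big),\qquad w,w'\in U_r,\tag{4.4}$$

$$\sup_{U_{2r}}|\phi|\le C\Big(\sup_{U_r}|\phi|+r^a\Big).\tag{4.5}$$

To prove them, subtract the Taylor polynomial of degree $\lceil a\rceil-1$. The remainder is $O(r^a)$, with Lipschitz constant $O(r^{a-1})$. For the polynomial, rescale and use the equivalence of norms in finite dimension.

We label frontier points by $z=(u,y)=(u,v,t)$, the corresponding input being $x=(u,f(z))$. Let $z_0=(u_0,y_0)$. Define

$$H_z(u',v')=f\big(u',v',g(v',x)\big)-f(u',y),$$

$$m_z(\varepsilon)=\sup\{|H_z(u',v')|:|u'-u|\le\varepsilon^{1/\nu},\ |v'-v|\le\varepsilon^{1/\mu}\},\qquad h_z(\varepsilon)=\varepsilon^{1/\gamma}+m_z(\varepsilon).$$

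With $x'=(u',f(u',y))$, put also

$$H_z^*(u',v')=g(v',x')-g(v',x).$$

At the pair formed by $x'$ and $(v',g(v',x))$, the gaps are $e=-H_z$ and $e^*=H_z^*$. Hence $|H_z|\asymp|H_z^*|$ and $m_{z_0}\asymp m$. Note that $H_z$ has bounded $C^\nu$ norm in $u'$, whereas $H_z^*$ has bounded $C^\mu$ norm in $v'$.

The *ball* of scale $\varepsilon$ around $z$ is

$$B_z(\varepsilon)=\big\{(u',y'):\ |u'-u|\le\varepsilon^{1/\nu},\ |v'-v|\le\varepsilon^{1/\mu},\ |f(u,y')-f(u,y)|\le h_z(\varepsilon)\big\}.$$

Write $B(\varepsilon)=B_{z_0}(\varepsilon)$. By (4.3),

$$\operatorname{vol}B_z(\varepsilon)\asymp\varepsilon^{(p-1)/\nu+(q-1)/\mu}\,h_z(\varepsilon).\tag{4.6}$$

Let $\alpha=1/\max(\nu,\mu)$. Since $f$ and $g$ are Lipschitz, these balls have Euclidean diameter $O(\varepsilon^\alpha)$. We take centres in a small Euclidean ball $Z$ around $z_0$, and scales at most $\varepsilon_0$, with $B(\varepsilon_0)\subset Z$. Every auxiliary point below is then within $O(\operatorname{diam}Z+\varepsilon_0^\alpha)$ of $(x^\partial,y_0)$. We choose $Z$ and $\varepsilon_0$, uniformly over the technologies, so that all these points lie in $W'$. The constants in Lemmas 1 and 2 do not depend on this choice.

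**Lemma 1.** *There is a constant $K$, which may be taken to be a power of $2$ larger than $L^\gamma$, such that:*

*(a) $h_z(2\varepsilon)\le Ch_z(\varepsilon)$, and $h_z(\tau\varepsilon)\le C\tau^\alpha h_z(\varepsilon)$ for $\tau\le1$;*

*(b) if $z'\in B_z(\varepsilon)$, then $h_{z'}(\varepsilon)\asymp h_z(\varepsilon)$;*

*(c) if $z'\in B_z(\varepsilon)$, then $z\in B_{z'}(K\varepsilon)$ and $B_{z'}(\varepsilon)\subset B_z(K\varepsilon)$.*

**Proof.** (a) Double the range of $u'$ by applying (4.5) to $H_z$. Then double the range of $v'$ by applying it to $H_z^*$. This gives $m_z(2\varepsilon)\le C(m_z(\varepsilon)+\varepsilon)$, and $\varepsilon\le\varepsilon^{1/\gamma}$. The second inequality follows from (4.4), because $H_z(u,v')=0$.

(b) For $y'=(v',t')$ with $|v'-v|\le\varepsilon^{1/\mu}$, let $d(\cdot)=|f(\cdot,y')-f(\cdot,y)|$. We have

$$f(\cdot,y')-f(\cdot,y)=H_z(\cdot,v')+\big[f(\cdot,v',t')-f(\cdot,v',g(v',x))\big].$$

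By (4.3), the bracket has size $\asymp|t'-g(v',x)|$ at every input mix. Therefore, for any two mixes $u^1,u^2$ within $\varepsilon^{1/\nu}$ of $u$,

$$d(u^1)\le C\big(m_z(\varepsilon)+d(u^2)\big).\tag{4.7}$$

Now let $z'=(u',y')$ with $|u'-u|\le\varepsilon^{1/\nu}$. The quantities in the supremum defining $m_{z'}(\varepsilon)$ have the form $|f(u'',y'')-f(u'',y')|$, where $f(u',y'')=f(u',y')$. Each is at most

$$|f(u'',y'')-f(u'',y)|+|f(u'',y')-f(u'',y)|.$$

Apply (4.7) to both terms, at scale $2^{1/\alpha}\varepsilon$ and with $u^2=u'$. Using (a), and then exchanging $z$ and $z'$, we obtain

$$h_{z'}(\varepsilon)\le C\big(h_z(\varepsilon)+d(u')\big),\qquad h_z(\varepsilon)\le C\big(h_{z'}(\varepsilon)+d(u)\big).\tag{4.8}$$

If $z'\in B_z(\varepsilon)$, then $d(u)\le h_z(\varepsilon)$, and (4.7) gives $d(u')\le Ch_z(\varepsilon)$. Hence $h_{z'}(\varepsilon)\le Ch_z(\varepsilon)$. For the converse, use the second part of (4.8) at scale $A_0\varepsilon$:

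$$h_z(A_0\varepsilon)\le Ch_{z'}(A_0\varepsilon)+Ch_z(\varepsilon)\le Ch_{z'}(A_0\varepsilon)+CA_0^{-\alpha}h_z(A_0\varepsilon).$$

A large constant $A_0$ lets us absorb the last term, and (a) completes the argument.

(c) By (b), $d(u')\le Ch_{z'}(\varepsilon)$. By (a), this is at most $h_{z'}(K\varepsilon)$ for large $K$, which proves the first assertion.

If $z''\in B_{z'}(\varepsilon)$, then (4.7) with centre $z'$ gives $|f(u,y'')-f(u,y')|\le Ch_{z'}(\varepsilon)$. Adding $d(u)$ gives $|f(u,y'')-f(u,y)|\le Ch_z(\varepsilon)\le h_z(K\varepsilon)$ for large $K$. The conditions on the mixes hold when $K\ge2^{1/\alpha}$. ∎

### 4.2 Comparing Two Technologies

Let $\tilde\Psi$ be a second technology, whose associated objects carry a tilde, and let $D=\tilde f-f$. We show that a discrepancy at one point persists on a whole ball.

**Lemma 2.** *For each $A\ge1$ there is $\delta\in(0,1)$ with the following property. If $D(z)\ge\varepsilon$ and $|D|\le A\varepsilon$ on $B_z(\varepsilon)$, then there is $z^*\in B_z(\varepsilon)$ such that $D\ge\delta\varepsilon$ on $B_{z^*}(\delta\varepsilon)$.*

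**Proof.** A *move of size $r$* is one of the following displacements on the frontier of $\Psi$:

- a change of $u$ by at most $r^{1/\nu}$, with $y$ fixed;
- a change of $v$ by at most $r^{1/\mu}$, with $x$ fixed;
- a change of $t$ by at most $r^{1/\gamma}$, with $u$ and $v$ fixed.

A move of size $r$ from $z'$ ends in $B_{z'}(Kr)$. Take $r=\tau\varepsilon$ with $\tau\le K^{-7}$, and let $\mathcal R$ be the set reached from $z$ in at most six moves of size $r$. By Lemma 1(c), $\mathcal R\subset B_z(\varepsilon/K)$. For the same reason, every move of size $\varepsilon/K^2$ from a point of $\mathcal R$ ends in $B_z(\varepsilon)$.

*(i) The discrepancy persists on $\mathcal R$.* At a frontier point of $\Psi$ we have $D=-\tilde e$ and $D^*:=g-\tilde g=-\tilde e^*$. By (4.2), $D$ and $D^*$ have the same sign and differ by at most a factor $L$.

Along the three kinds of move, respectively, $D$ is $C^\nu$, $D^*$ is $C^\mu$, and $D$ is $C^\gamma$. Apply (4.4) on the range of the moves of size $\varepsilon/K^2$, where these functions are bounded by $LA\varepsilon$. It shows that a move of size $r$ changes the relevant function by at most $CA\tau^\alpha\varepsilon$.

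If $\tau$ is a small enough constant, each of six successive moves therefore keeps $D$ positive and divides it by at most $2L^2$. Thus $D\ge(2L^2)^{-6}\varepsilon$ on $\mathcal R$.

*(ii) The set $\mathcal R$ contains a ball.* Write $z=(u,v,t)$ and $s=f(z)$. Consider the values $f(u,y'')$ at points $(u,y'')$ reached in at most three moves, with $|v''-v|\le r^{1/\mu}$. A single move in $t$ produces an interval of such values that contains $s$ and has length at least $r^{1/\gamma}/L$.

Alternatively, change $u$ to $u'$, then $v$ to $v'$, and then $u'$ back to $u$. This ends at $y''=(v',g(v',x'))$, and (4.3) gives

$$|f(u,y'')-s|\ge|H_z^*(u',v')|/L\ge|H_z(u',v')|/L^2.$$

The value $f(u,y'')$ is continuous in $(u',v')$ and equals $s$ at $(u,v)$. It thus covers an interval that contains $s$ and has length at least $m_z(r)/L^2$.

Taking the longer of the two intervals, we find an interval $I\ni s$ of attainable values with length $c_1h_z(r)$, for a constant $c_1\le1$. Two further moves in $v$, the first returning to the initial mix, and one move in $u$ show that

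$$\mathcal R\supset\{(u',y'):|u'-u|\le r^{1/\nu},\ |v'-v|\le r^{1/\mu},\ f(u,y')\in I\}.$$

Choose $z^*=(u,v,t^*)$ so that $f(z^*)$ is the midpoint of $I$. Then $z^*\in B_z(r)$. By Lemma 1(a,b), $h_{z^*}(\delta\varepsilon)\le C(\delta/\tau)^\alpha h_z(r)$ for $\delta\le\tau$. For small $\delta$ this is at most $|I|/2$, so $B_{z^*}(\delta\varepsilon)\subset\mathcal R$. Taking also $\delta\le(2L^2)^{-6}$ finishes the proof. ∎

We also need the stability bound

$$m_{z_0}(\varepsilon)\le C\Big(\tilde m_{z_0}(\varepsilon)+\sup_{B(\varepsilon)}|D|\Big).\tag{4.9}$$

To prove it, take $(u',y')$ as in the definition of $m_{z_0}(\varepsilon)$, so that $f(u_0,y')=f(u_0,y_0)$. The four points of $\{u_0,u'\}\times\{y_0,y'\}$ lie in $B(\varepsilon)$. Replace $f$ by $\tilde f$ at these points, and apply (4.7) to $\tilde\Psi$ with $u^1=u'$ and $u^2=u_0$.

Call a scale *dyadic* if it is an integer power of $2$.

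**Lemma 3.** *There are constants $A,\delta,\varepsilon_1$ with the following property. Suppose that $|D|<\varepsilon_1$ on $Z$ and that $|D(z_0)|\ge\varepsilon_*$, with $\varepsilon_*$ dyadic. Then, after exchanging $\Psi$ and $\tilde\Psi$ if necessary, there are a dyadic $\varepsilon\in[\varepsilon_*,\varepsilon_1)$ and a point $z^*\in B(A\varepsilon)$ such that $D\ge\delta\varepsilon$ on $B_{z^*}(\delta\varepsilon)$.*

**Proof.** We shall take $\varepsilon_1\le\varepsilon_0/(KA)$, with $A$ determined below. Let $\Delta(\varepsilon)$ be the maximum of $|D|$ on $B(\varepsilon)\cup\tilde B(\varepsilon)$. Let $\varepsilon$ be the largest dyadic scale at most $\varepsilon_0$ with $\Delta(\varepsilon)\ge\varepsilon$. Then $\varepsilon_*\le\varepsilon<\varepsilon_1$, and

$$\Delta(2^j\varepsilon)<2^j\varepsilon\qquad\text{whenever } j\ge1 \text{ and } 2^j\varepsilon\le\varepsilon_0.\tag{4.10}$$

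In particular $\Delta(\varepsilon)<2\varepsilon$, so (4.9), used in both directions, gives $h_{z_0}(\varepsilon)\asymp\tilde h_{z_0}(\varepsilon)$.

Choose $z=(u,y)$ in one of the two balls with $|D(z)|\ge\varepsilon$. The point $(u_0,y)$ lies in the same ball. Thus $f(u_0,y)-f(z_0)$ and $\tilde f(u_0,y)-\tilde f(z_0)$ differ by at most $4\varepsilon$, and both are $O(h_{z_0}(\varepsilon))$. By Lemma 1(a), $z\in B(A_1\varepsilon)\cap\tilde B(A_1\varepsilon)$ for a constant $A_1\ge1$, which we take to be a power of $2$.

The situation is now symmetric, so we may assume $D(z)\ge\varepsilon$. Put $A=KA_1$. Then $B_z(\varepsilon)\subset B(A\varepsilon)$, and $|D|\le A\varepsilon$ there by (4.10). Lemma 2 applies. ∎

### 4.3 Proof of Theorem 1

*Test cells.* For each technology and each dyadic $\varepsilon\le\varepsilon_1$, fix a maximal family of disjoint balls $B_{z_i}(\delta\varepsilon/K^3)$ with centres in $B(A\varepsilon)$. They all lie in $B(KA\varepsilon)$. By Lemma 1 and (4.6), each has volume comparable to that of $B(KA\varepsilon)$. Their number is therefore bounded by a constant.

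Every ball $B_{z^*}(\delta\varepsilon)$ with $z^*\in B(A\varepsilon)$ contains a member of the family. Indeed, by maximality $B_{z^*}(\delta\varepsilon/K^3)$ meets some member at a point $z'$, and Lemma 1(c) gives

$$B_{z_i}(\delta\varepsilon/K^3)\subset B_{z'}(\delta\varepsilon/K)\subset B_{z^*}(\delta\varepsilon).$$

The *cells* of scale $\varepsilon$ are the sets

$$\{(x,y):\ (u,y)\in B_{z_i}(\delta\varepsilon/K^3),\ 0<e(x,y)<\delta\varepsilon\}.$$

For $\varepsilon_1$ small they lie in $\Psi\cap W$, and each has volume $\asymp V(\varepsilon)$.

*The estimator.* Fix a grid of cubes in $\mathbb R^{p+q}$ with a small constant mesh. Call a technology *admissible* if it contains all observations in $W$, and if every grid cube contained in its intersection with $W$ holds an observation.

Two admissible technologies satisfy $|D|<\varepsilon_1$ on $Z$. Otherwise, by the Lipschitz bounds, the part of $W$ between their frontiers would contain a grid cube. That cube would have to be both occupied and empty.

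Let $R(\Psi)$ be the largest dyadic scale in $[1/n,\varepsilon_1]$ at which $\Psi$ has a cell without observations, with $R(\Psi)=0$ if there is none. For admissible $\Psi,\tilde\Psi$ and dyadic $\varepsilon\in[1/n,\varepsilon_1]$,

$$\max\{R(\Psi),R(\tilde\Psi)\}<\varepsilon\quad\Longrightarrow\quad|D(z_0)|<\varepsilon.\tag{4.11}$$

Otherwise Lemma 3 would give a cell of one technology, of scale at least $\varepsilon$, lying outside the other technology. Such a cell is empty.

Since $C(W)$ is separable, we can fix technologies $\Psi^{(1)},\Psi^{(2)},\dots$ satisfying A2 to A4 whose input scores are dense in that class, uniformly on $W$. Among the admissible members of this sequence, select the first one that minimizes $R$. Let $\tilde\theta_n$ be its score at $(x_0,y_0)$. If none is admissible, use $\Psi^{(1)}$. As $R$ takes finitely many values, this defines a measurable estimator.

*The error bound.* By Lemma 1(a), it suffices to treat dyadic $\varepsilon$. We may assume $nV(\varepsilon)\ge1$ and $\varepsilon\ge1/n$, since $V(\varepsilon)\le C\varepsilon$ and (4.1) is otherwise trivial.

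Let $\Psi$ be the true technology. With $n$ fixed, let $\Psi^{(k)}$ run through members of the sequence whose scores converge uniformly on $W$ to the true score. The true frontier has probability zero, so $\Psi^{(k)}$ contains all observations in $W$ with probability tending to one. Also, the volume of $(\Psi^{(k)}\setminus\Psi)\cap W$ tends to zero.

By A1 and (4.9), each cell of $\Psi^{(k)}$ of scale $2^j\varepsilon\le\varepsilon_1$, $j\ge0$, eventually has probability at least $cV(2^j\varepsilon)\ge c2^jV(\varepsilon)$. Likewise, each grid cube in $\Psi^{(k)}\cap W$ eventually has probability at least $c$. The probability that $\Psi^{(k)}$ is inadmissible, or that $R(\Psi^{(k)})\ge\varepsilon$, is therefore at most

$$o(1)+Ce^{-cn}+C\sum_{j\ge0}e^{-cn2^jV(\varepsilon)}\le o(1)+Ce^{-cnV(\varepsilon)}.$$

Outside this event, the selected technology also has $R<\varepsilon$. By (4.11), its score at $(x_0,y_0)$ is within $\varepsilon/s_0$ of that of $\Psi^{(k)}$. Passing to the limit proves (4.1). ∎

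### 4.4 Proof of Theorem 2

**Part (1).** Under A5, $V(\varepsilon)\ge\max(\varepsilon^{1/\kappa_0},\beta\varepsilon^{1/\kappa_1})$ for $\varepsilon\le1/M$. Hence $nV(\tau r_n(\beta))\ge\tau$ for $\tau\ge1$, as long as $\tau r_n(\beta)\le\min(\varepsilon_1,1/M)$. The error is bounded by a constant, so integrating (4.1) gives the result.

**Part (2).** We use Le Cam's two-point method. The perturbation must preserve convexity, and also the smoothness of the output isoquants, which it displaces. Constants in the construction do not depend on $M$.

*(i) Construction.* Let $\varepsilon=c_2r_n(\beta)$, with $c_2<1$ to be chosen, and let $\beta_0\le1$. Define $\sigma$ by

$$\varepsilon^{1/\sigma}=\max(\varepsilon^{1/\gamma},\ \beta\varepsilon^{1/\nu+1/\mu}).$$

Then $\gamma\le\sigma\le\mu$. Moreover, for $r$ between $\varepsilon/4$ and any fixed constant,

$$\beta\,r^{1/\nu+1/\mu-1/\sigma}\le C,\tag{4.12}$$

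since the left side is a power function of $r$ that is at most $1$ at $r=\varepsilon$ and at $r=1$.

Translate the mixes so that $u_0=0$ and $v_0=0$. Fix an integer $k>\max(\nu,\mu)+1$ and put

$$N(u,v,w)=\big(|u|^{k\nu}+|v|^{k\mu}+|w|^{k\sigma}\big)^{1/k},\qquad w\in\mathbb R.$$

This function is convex and locally Lipschitz, and has $k-1$ continuous derivatives away from the origin. It is multiplied by $r$ under the dilation

$$(u,v,w)\mapsto(r^{1/\nu}u,\ r^{1/\mu}v,\ r^{1/\sigma}w).\tag{4.13}$$

For $j=1,2$, let $\varphi_j$ be the convolution of $\tau\mapsto\max(\tau,j)$ with a smooth symmetric probability density on $[-1/2,1/2]$. It is convex and nondecreasing, equals $j$ for $\tau\le1/2$, and equals $\tau$ for $\tau\ge3$. Define

$$\Phi_j=\varepsilon\,\varphi_j(N/\varepsilon),\qquad E_j(u,v,w)=2\beta u_1v_1+\eta\,\Phi_j(u,v,w),$$

where $\eta>0$ is a small constant. The first term of $E_j$ is omitted if $p=1$ or $q=1$. The functions $\Phi_j$ are convex and twice continuously differentiable. They and their gradients are bounded on bounded sets, uniformly in $\varepsilon$ and $\beta$.

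Next put

$$S(x)=\left(\frac{2\sum_i x_i-|x|}{2\sum_i\bar x_i-|\bar x|}\right)^{1/2},\qquad T(y)=\frac{|y|^2}{|y_0|^2}.$$

On the open orthants, both functions have positive partial derivatives. The Hessian of $S$ is negative definite and that of $T$ is positive definite.

Let $\chi$ be a smooth cutoff with values in $[0,1]$ and compact support in the open orthant of $\mathbb R^{p+q}$. Choose it equal to $1$ on a neighbourhood of $W$ and of the input and output radial projections of $W$ onto $\{S=T\}$. Set

$$F_j(x,y)=T(y)-S(x)+\chi(x,y)\,E_j\big(u,v,T(y)-1\big),\qquad\Psi_j=\{F_j\le0\}.$$

In the Hessian of the last term of $F_j$, the contribution of the Hessian of $\Phi_j$ is positive semidefinite. All other contributions are $O(\eta+\beta)$, and so is the gradient of that term. For small $\eta$ and $\beta_0$, the function $F_j$ is therefore convex, decreasing in $x$ and increasing in $y$. Thus $\Psi_1$ and $\Psi_2$ are technologies.

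On $W$, their scores are

$$\theta_j(x,y)=\left(\frac{T(y)+E_j(u,v,T(y)-1)}{S(x)}\right)^2,\qquad\lambda_j(x,y)=\left(\frac{1+w_j(v,x)}{T(y)}\right)^{1/2},\tag{4.14}$$

where $w_j(v,x)$ is the solution $w$ of

$$w+2\beta u_1v_1+\eta\,\Phi_j(u,v,w)=S(x)-1.\tag{4.15}$$

For small $\eta$, the derivative of the left side in $w$ is at least $1/2$ on the bounded range concerned. Assumption A2 follows for large $M$ and $n$.

*(ii) Smoothness.* We use the following observation. Suppose that functions $\psi_r$ on a convex set, indexed by finitely many dyadic $r\le C$, have derivatives of each order $i\le\lceil a\rceil$ bounded by $Cr^{1-i/a}$. Suppose also that each point belongs to at most three of their supports. Then $\sum_r\psi_r$ has bounded $C^a$ norm.

Indeed, with $l=\lceil a\rceil-1$, the increment of an $l$-th derivative of $\psi_r$ over a distance $b$ is at most

$$C\min\big(r^{1-l/a},\ b\,r^{1-(l+1)/a}\big)\le Cb^{a-l},$$

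and at most six terms contribute to any increment.

Take a smooth function $\pi$, supported in $[1/2,2]$, with $\sum_r\pi(\tau/r)=1$ for $\tau>0$, where the sum is over dyadic $r$. On a bounded set,

$$\Phi_j=j\varepsilon+\sum_{\varepsilon/4<r\le C}\Phi_{j,r},\qquad\Phi_{j,r}=(\Phi_j-j\varepsilon)\,\pi(N/r).$$

After composition with (4.13) and division by $r$, the function $\Phi_j$ becomes

$$\phi_r=(\varepsilon/r)\,\varphi_j(rN/\varepsilon).$$

On $\{1/4\le N\le4\}$, the derivatives of $\phi_r$ up to order $k-1$ are uniformly bounded. This is because $\phi_r=N$ there if $r\ge12\varepsilon$, while otherwise $r/\varepsilon\in[1/4,12]$. Consequently, derivatives of orders $i_1,i_2,i_3$ in $u,v,w$, with total order at most $k-1$, satisfy

$$|\partial_u^{i_1}\partial_v^{i_2}\partial_w^{i_3}\Phi_{j,r}|\le Cr^{1-i_1/\nu-i_2/\mu-i_3/\sigma}.\tag{4.16}$$

By the observation, $\Phi_j$ has bounded $C^\nu$ norm in $u$. Since $\gamma\le\sigma\le\mu$, it also has bounded $C^\gamma$ norm in $(v,w)$. By (4.14), A3 holds.

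For A4, fix $x$ and write $w(v)=w_j(v,x)$. Consider a point where $(u,v,w(v))$ lies in the support of $\Phi_{j,r}$. Substituting $u=r^{1/\nu}\bar u$, $v=r^{1/\mu}\bar v$ and $w=r^{1/\sigma}\bar w$ in (4.15) gives

$$\bar w+2\beta r^{1/\nu+1/\mu-1/\sigma}\,\bar u_1\bar v_1+\eta\,r^{1-1/\sigma}\phi_r(\bar u,\bar v,\bar w)=\text{constant}.$$

The coefficients are bounded, by (4.12) and because $\sigma\ge1$. The derivative in $\bar w$ is still at least $1/2$. Implicit differentiation therefore bounds the derivatives of $\bar w$ in $\bar v$, of orders $1$ to $k-1$, by constants.

By the chain rule and (4.16), the $i$-th derivatives of $v\mapsto\Phi_{j,r}(u,v,w(v))$ are $O(r^{1-i/\mu})$. The observation shows that $v\mapsto\Phi_j(u,v,w(v))$ has bounded $C^\mu$ norm. By (4.15) the same holds for $w(v)$, and A4 follows from (4.14).

*(iii) Non-separability.* Let $\beta>0$ and $0<r\le1/M$. Put $a=r^{1/\nu}$ and $b=r^{1/\mu}$. For the technology $\Psi_j$, take $x^\pm\in\partial X(y_0)$ with mixes $(\pm a,0,\dots,0)$, and $y\in\partial Y(x^\partial)$ with mix $(b,0,\dots,0)$. For large $M$ and $n$, the pairs $(x^\pm,y)$ lie in $W$.

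Since $\Phi_j$ is even in $u$, we have $S(x^+)=S(x^-)\le2$, and (4.14) gives

$$\sqrt{\theta_j(x^+,y)}-\sqrt{\theta_j(x^-,y)}=\frac{4\beta ab}{S(x^+)}\ge2\beta ab.$$

One of the two square roots thus differs from $1$ by at least $\beta ab$, and so does its square. This is A5.

*(iv) The two sampling laws.* Let $P_j$ be uniform on $\Psi_j\cap\{|x|\le C_0,\ y\in W_y\}$, with $C_0$ a large constant. These sets have volumes bounded above and below, so A1 holds for large $M$. Both models thus belong to $\mathcal P_\beta$.

The functions $E_1$ and $E_2$ differ by at most $\eta\varepsilon$, and only where $N<3\varepsilon$. For large $n$, the set $\Psi_1\triangle\Psi_2$ therefore lies near $(\bar x,y_0)$, where $\chi=1$. Using $(u,S,v,T)$ as coordinates there,

$$\operatorname{vol}(\Psi_1\triangle\Psi_2)\le C\varepsilon^{1+\frac{p-1}\nu+\frac{q-1}\mu+\frac1\sigma}=C\max(\varepsilon^{1/\kappa_0},\beta\varepsilon^{1/\kappa_1})\le\frac{Cc_2}{n}.$$

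For small $c_2$, the total variation distance between $P_1^{\otimes n}$ and $P_2^{\otimes n}$ is at most $1/2$. Every test between them then errs with probability at least $1/4$ under one of the two laws.

On the other hand,

$$\theta_j(x_0,y_0)=(1+j\eta\varepsilon)^2/S(x_0)^2,$$

so the two targets differ by at least $c\varepsilon$. Applying the testing bound to the test that chooses the target nearer to $\hat\theta_n$ proves (2). ∎

**Proof of the Corollary.** Take $\mu=\gamma$ and $\beta=0$. The lower bound is Theorem 2(2). The proof of Theorem 1 uses A4 only to bound the $C^\mu$ norm of $g(\cdot,x)$ near the frontier point. For $\mu=\gamma$, this bound follows from A2, A3, (4.3) and the implicit function theorem. The construction of Section 4.3 therefore applies to the class defined by A2 and A3. ∎

## 5 Conclusions

Under A1 to A5 we have obtained matching upper and lower bounds for the estimation of an efficiency score. They give the exact room for improvement in the rates of Kneip *et al.* (1996), under local and uniform versions of their assumptions.

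The bounds also show that passing from one input to several can change the nature of the problem in a favourable direction. With at least two inputs and two outputs, a technology can be non-separable. Under A5 with fixed $\beta>0$, the cost $1/\gamma$ of the scale direction is then replaced by $\min(1/\gamma,\ 1/\nu+1/\mu)$. For sufficiently smooth isoquants, this saving exceeds the cost of the additional variables.

Our estimator establishes attainability and is not a practical algorithm. It adapts to the separability defect, but it uses the smoothness indices, the window and the bound $M$. The lower bound is a minimax statement, with examples that depend on $n$. It does not address the smaller model in which the technology is known to be exactly separable.
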